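# AN APPROXIMATION SCHEME FOR LONG DELIVERY LAGS UNDER INDEPENDENT, IDENTICALLY DISTRIBUTED DEMAND

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An outlet is supplied over $m$ periods by shipments fixed $L$ periods ahead and by dearer purchases with a shorter lag. Demands are independent and identically distributed with finite mean, and unit costs are constant. This class contains the lost-sales and dual-sourcing problems, whose dynamic programs have a dimension that grows with $L$.

We show that if $400B\le L\le m$, some policy that reviews shipments once every $B$ periods and ships at a constant rate between reviews, apart from a start-up adjustment, costs at most $1+35\sqrt{B/L}$ times as much as any given policy. The bound does not depend on the distribution or the costs.

For demands in $\{0,\dots,D\}$, this yields a policy within a factor $1+\varepsilon$ of optimal in time $(mD)^{O(1/\varepsilon^2)}$ times a polynomial in the length of the data. For lost sales the same holds for long-run average cost, with $L$ in place of $m$. The structural theorem extends to several items with general linear recourse, when the opening stock is free and the bound may depend on a cost ratio.

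---

G. B. Dantzig [2] proved that the cost functions of a many-stage linear program under uncertainty are convex. He saw little prospect of computing them, but hoped that convexity would lead to efficient methods. His running illustration was an outlet that is stocked before demand is known and covers shortages on the open market.

We take up that illustration with many stages, an unlimited factory, and shipments that spend a long time in transit. Every shipment in transit is then a separate argument of the cost function. We shall use convexity to show that, to relative accuracy $\varepsilon$, only $O(1/\varepsilon^2)$ numbers are needed to describe them all.

Dantzig also remarked that replacing chance quantities by their expectations is wrong in general, although it may give a good start. Here an expectation is taken over the *calendar*. A given policy is run on a random subset of the periods, and the resulting decisions are averaged. The average is feasible for the true demands, costs little more, and has shipments that vary slowly.

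**Example 1: Shipping to an Outlet with a Delivery Lag.**

The shipment $x_t$ arriving in period $t$ is fixed when only the demands $d_1,\dots,d_{t-L}$ are known. Any shortage $v_t$ is bought on the open market, or equivalently is lost at a penalty. The stock $s_t$ follows

$$s_t=(s_{t-1}+x_t-d_t)^+,\qquad v_t=(d_t-s_{t-1}-x_t)^+. \tag{1}$$

This is the lost-sales problem of Karlin and Scarf [5], with lead time $L-1$. Its convex structure is studied in [7] and [15]. The closest earlier guarantees are of three kinds.

- Levi, Janakiraman and Nagarajan [6] obtain the factor 2 for every lag, under weaker assumptions on demand than ours. Xin [12] obtains 1.79 for continuous-review versions of this example and the next.
- Chen, Dawande and Janakiraman [1] give an approximation scheme with additive error for a fixed lag.
- Constant shipments become optimal as $L\to\infty$ with the other data fixed [3, 13]. Base-stock policies become optimal as the penalty tends to infinity with the other data fixed, under conditions on the distribution [4].

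To my knowledge, no earlier method gives a ratio arbitrarily close to 1 in time polynomial in $L$ when the distribution and the costs are part of the input.

**Example 2: Two Sources with Different Lags.**

Suppose that purchases also take time and that unmet demand waits at a cost. This is the dual-sourcing problem [11]. The dimension of its dynamic program grows with the difference between the two lags. Xin and Goldberg [14] show that constant slow shipments, combined with a base-stock rule for the fast source, become optimal as the slow lag tends to infinity with the other data fixed.

**Example 3: A Class of Many-Stage Problems.**

Both examples belong to the following class. Let $d_1,d_2,\dots$ be nonnegative, independent and identically distributed, with finite mean $\mu$. Let $0\le l\le L\le m$ and $L\ge1$. (A lag exceeding $m$ can be replaced by $m$.)

A *policy* consists of a nonrandom opening stock $s_0$ and, for $t=1,\dots,m$:

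- a shipment $x_t\ge0$, which is a function of $d_1,\dots,d_{t-L}$;
- a purchase $v_t\ge0$, which is a function of $d_1,\dots,d_{t-l}$.

A function of no demands is a constant. The stock and the expected cost are

$$s_t=s_{t-1}+x_t+v_t-d_t, \tag{2}$$

$$C=c\,s_0^++\mathrm E\sum_{t=1}^m\big[c\,x_t+p\,v_t+f(s_t)\big],\qquad f(s)=h\,s^++b\,s^-. \tag{3}$$

Here $0\le c\le p$, $h>0$ and $0<b\le\infty$. The value $b=\infty$ imposes $s_t\ge0$. Example 1 is the case $l=0$, $b=\infty$, because buying only the shortage minimizes both cumulative purchases and stock.

Write $X_t,V_t,Z_t$ for cumulative shipments, purchases and demands. The opening stock is only a convenience.

**Lemma 1:** Every policy can be converted, without increase in cost, into one with $s_0=0$.

**Proof:** A positive opening stock is added to $x_1$. If $s_0=-\sigma<0$, set

$$X'_t=(X_t-\sigma)^+,\qquad V'_t=\big(V_t-(\sigma-X_t)^+\big)^+. \tag{4}$$

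These sequences start at zero, are nondecreasing, respect the lags, and do not exceed $X_t$ and $V_t$. Their sum is $(X_t+V_t-\sigma)^+$, so the new stock is $\max(s_t,-Z_t)$. This either equals $s_t$ or lies between $s_t$ and $0$. ∎

Divide the periods into consecutive blocks of length $B$, the last possibly shorter. A *$B$-block policy* is a policy whose shipments are constant on each block. The common value must be known $L$ periods before the block begins. Purchases are not further restricted. Applied to such a policy, Lemma 1 changes the shipments only by adding an initial lump or cancelling the first $\sigma$ units.

**Theorem 1:** In the model (2)–(3), suppose $400B\le L\le m$. For every policy of finite cost $C$ there is a $B$-block policy of cost at most

$$\Big(1+35\sqrt{B/L}\Big)\,C. \tag{5}$$

The use of Jensen's inequality to average shipments goes back, in this setting, to [3, 13, 14]. There the average is over demands and removes feedback from the shipments. The average over calendars used below retains it.

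**Proof:** By Lemma 1, assume the given policy starts from zero stock. Put

$$\delta=\sqrt{B/L},\quad w=\lfloor\sqrt{BL}\rfloor,\quad K=L-4w,\quad \theta=\frac LK,\quad \omega=1+\frac{20w}{L}. \tag{6}$$

Since $\delta\le1/20$, we have $B\le w\le K$ and

$$B/w\le2\delta,\qquad \theta\le1+5\delta,\qquad \omega\le1+20\delta. \tag{7}$$

*Step 1. A random calendar.*

Choose $\varphi$ uniformly from $\{0,\dots,L-1\}$. Call an integer $u$ a *slot* if $(u+\varphi)\bmod L<K$. The slots form *runs* of length $K$, separated by gaps of length $4w$.

Choose $z$ uniformly from $\{0,\dots,w-1\}$. Number the slots in increasing order as $a(i)$, $i\in\mathbb Z$, so that the first slot at or after $2-2w$ has number $z+1$.

Give each run a *delay*, distributed as the sum of two independent uniform elements of $\{0,\dots,w-1\}$. Write $g_j$ for the probability that a delay equals $j$. Let $\rho(i)$ be $a(i)$ plus the delay of its run.

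All these choices are independent, and together they form the *calendar*. Delays are at most $2w-2$, so $\rho$ is strictly increasing. We need four further properties.

(i) *If $a(i)\le m$, then $i\le m$.* The interval $[2-2w,m]$ contains $m+2w-1\ge L$ integers, of which at least $4w$ are not slots. Hence $i\le z+m-2w-1\le m$.

(ii) *Each $t\ge1$ equals $\rho(i)$ for some $i\ge1$ with probability exactly $1/\theta$.* The event that $t-j$ is a slot whose run has delay $j$ has probability $g_jK/L$. These events are disjoint because $\rho$ is injective. Every slot involved lies after $2-2w$, so its number is positive.

(iii) *Slot $i-L$ belongs to an earlier run than slot $i$, and*

$$\rho(i-L)\le a(i)-L-2w. \tag{8}$$

Indeed $K<L$, so a gap separates the two slots and $a(i)-a(i-L)\ge L+4w$.

(iv) *For each fixed $i$,*

$$\mathrm E[\rho(i+1)-\rho(i)]=\mathrm E[a(i+1)-a(i)]\le\omega. \tag{9}$$

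All delays have the same mean, so both expectations equal $1+4w\Pr(\text{slot } i\text{ ends a run})$. Let $r\in\{1,\dots,K\}$ be the position of slot $z+1$ within its run. It is determined by $\varphi$ alone. It equals $1$ with probability $(4w+1)/L$ and takes each other value with probability $1/L$.

Given $z$, slot $i$ ends a run for exactly one value of $r$. Since $w\le K$, that value is $1$ for at most one $z$. The probability that slot $i$ ends a run is therefore at most $1/L+(4w/L)/w=5/L$. This proves (9).

*Step 2. The averaged policy.*

Extend the demands to an independent, identically distributed sequence indexed by all integers and independent of the calendar. Run the given policy on the demands

$$d_i^*=d_{\rho(i)},\qquad i=1,\dots,m,$$

and call the resulting quantities $x_i^*,v_i^*,s_i^*$. Given the calendar, the $d_i^*$ have the original joint distribution. Thus the starred process is independent of the calendar and has cost $C$.

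Place this process on the true time axis. For $t\le m$, set

$$(\tilde x_t,\tilde v_t,\tilde d_t)=(x_i^*,v_i^*,d_i^*)\quad\text{if }t=\rho(i)\text{ with }i\ge1,$$

and set all three to zero otherwise. By (i), only indices $i\le m$ occur. Let $\tilde s_t=s_i^*$ for $\rho(i)\le t<\rho(i+1)$, and $\tilde s_t=0$ for $t<\rho(1)$. Then

$$\tilde s_t=\tilde s_{t-1}+\tilde x_t+\tilde v_t-\tilde d_t .$$

Let $\bar{\mathrm E}$ denote integration over the calendar and the demands $d_t$ with $t\le0$, holding $d_1,d_2,\dots$ fixed. Finite cost makes the stocks integrable, and (2) then makes shipments and purchases integrable. Define

$$\bar x_t=\theta\,\bar{\mathrm E}\tilde x_t,\qquad \bar v_t=\theta\,\bar{\mathrm E}\tilde v_t,\qquad \bar s_t=\theta\,\bar{\mathrm E}\tilde s_t. \tag{10}$$

By (ii), $\theta\,\bar{\mathrm E}\tilde d_t=d_t$ for $1\le t\le m$. So (10) satisfies (2) for the true demands.

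The opening stock $\bar s_0$ is nonrandom. Since $\rho(i-l)\le\rho(i)-l$, the purchase $\bar v_t$ depends only on $d_1,\dots,d_{t-l}$. By (8),

$$\bar x_t\ \text{ depends only on }\ d_1,\dots,d_{t-L-2w}. \tag{11}$$

Hence (10) is a policy, and its shipments are known $2w$ periods earlier than necessary.

The function $f$ is convex and positively homogeneous. Jensen's inequality, independence from the calendar, and (9) give

$$\sum_{t=1}^m\mathrm Ef(\bar s_t)\le\theta\sum_{t=1}^m\mathrm Ef(\tilde s_t)\le\theta\omega\sum_{i=1}^m\mathrm Ef(s_i^*).$$

Since demands are nonnegative and $c\le p$,

$$c\,\bar s_0^+\le\theta\,\mathrm E\sum_{t\le0}(c\tilde x_t+p\tilde v_t).$$

The opening, shipping and purchasing costs together are therefore at most $\theta$ times the original shipping and purchasing costs. The averaged policy thus has cost

$$\bar C\le\theta\omega C. \tag{12}$$

*Step 3. The averaged shipments vary slowly.*

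Put $S=\sum_i\mathrm E|s_i^*|$ and $P=\sum_i\mathrm Ev_i^*$. We claim that

$$\sum_{t=2}^m\mathrm E|\bar x_t-\bar x_{t-1}|\le\theta\Big(\frac{4\omega S}{w^2}+\frac{2P}{w}\Big). \tag{13}$$

Demand does not appear on the right, and this is why the theorem holds uniformly over distributions.

Define $x^\circ_u,v^\circ_u,d^\circ_u,s^\circ_u$ by placing the same starred process at the times $a(i)$ instead of $\rho(i)$. By (iii), $x_i^*$ uses only demands selected by earlier runs. Even with all demands held fixed, it therefore does not depend on the delay of its own run. Integrating over that delay gives

$$\bar x_t=\theta\sum_j g_j\,\bar{\mathrm E}x^\circ_{t-j},\qquad 1\le t\le m. \tag{14}$$

The difference $g_j-g_{j-1}$ equals $1/w^2$ for $0\le j<w$, equals $-1/w^2$ for $w\le j<2w$, and vanishes otherwise.

Fix $t$ with $2\le t\le m$, and let $\mathrm E'$ denote conditional expectation given $d_1,\dots,d_{t-2w}$. By (8), $\bar{\mathrm E}x_u^\circ$ depends only on these demands when $u\le t$, so it equals $\mathrm E'x_u^\circ$. Hence

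$$\bar x_t-\bar x_{t-1}=\frac{\theta}{w^2}\,\mathrm E'\Big[\sum_{u=t-w+1}^{t}x_u^\circ-\sum_{u=t-2w+1}^{t-w}x_u^\circ\Big]. \tag{15}$$

Substitute $x_u^\circ=s_u^\circ-s_{u-1}^\circ-v_u^\circ+d_u^\circ$. Each $u$ in these sums is a slot with probability $1/\theta$. In that case $d^\circ_u$ is a demand with index at least $u>t-2w$. Thus $\mathrm E'd_u^\circ=\mu/\theta$ for every such $u$, and the demand terms cancel. What remains gives

$$\mathrm E|\bar x_t-\bar x_{t-1}|\le\frac{\theta}{w^2}\,\mathrm E\Big[|s_t^\circ|+2|s_{t-w}^\circ|+|s_{t-2w}^\circ|+\sum_{u=t-2w+1}^{t}v_u^\circ\Big].$$

Now sum over $t$. By (9) and independence from the calendar, $\sum_{u\le m}\mathrm E|s_u^\circ|\le\omega S$. Each $v_u^\circ$ occurs at most $2w$ times. This proves (13).

*Step 4. Constant rates.*

Let $r_k$ be the least value of $\bar x_t$ in block $k$. Let $e_k$ be the sum of $\bar x_t-r_k$ over that block. This excess is at most $B$ times the total variation of $\bar x$ within the block, so

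$$\sum_k\mathrm Ee_k\le\theta\Big(\frac{4\omega BS}{w^2}+\frac{2BP}{w}\Big). \tag{16}$$

Reduce the shipments in block $k$ to $r_k$, and supply the excess in one of three ways, using the same way for every block.

(a) *Buy it.* Add $\bar x_t-r_k$ to the purchase in period $t$. Stocks are unchanged, and the added cost is at most $pe_k$.

(b) *Ship it early.* Add $e_k/B$ to each shipment in block $k-1$; for $k=1$, add $e_1$ to the opening stock. This raises the stock by at most $e_k$ during at most $2B$ periods. The added cost is at most $2Bhe_k$.

(c) *Ship it late.* Add $e_k/B$ to each shipment in block $k+1$, omitting anything after period $m$. This lowers the stock by at most $e_k$ during at most $2B$ periods. The added cost is at most $2Bbe_k$. This way is used only if $b<\infty$.

Each way gives nonnegative shipments that are constant on blocks. The changes in block $k$ involve $\bar x_t$ only for $t\le(k+1)B$. By (11), they depend only on demands with index at most

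$$(k+1)B-L-2w\le(k-1)B-L.$$

Both lags are therefore respected, and $e_1$ is nonrandom.

Put $\gamma=\min(h,b)$, and choose a way whose cost per unit of excess is at most $\min(p,2B\gamma)$. Bound this by $2B\gamma$ on the first term of (16) and by $p$ on the second. The added expected cost is at most

$$\theta\Big(\frac{8\omega B^2}{w^2}\,\gamma S+\frac{2B}{w}\,pP\Big). \tag{17}$$

By (7), both coefficients inside the parentheses are at most $4\delta$. Also $\theta\le5/4$ and $\gamma S+pP\le C$. So (17) is at most $5\delta C$. Finally,

$$\theta\omega\le1+25\delta+100\delta^2\le1+30\delta .$$

Adding (12) and (17) proves (5). ∎

Some loss of order $B/L$ cannot be avoided. Forbid purchases and back orders, a case to which the proof also applies. Take $c=0$, $h=1$, and demands equal to 0 or 1 with equal probability. If the shipments through period $t$ are settled when the last known demand is $d_u$, feasibility forces $\mathrm Es_t\ge(t-u)/2$. Replacing each unit sold attains $L/2$ per period in the long run. In a block policy, $t-u$ runs through $L,\dots,L+B-1$. As $m\to\infty$, the ratio of costs is thus at least $1+(B-1)/(2L)$. Whether the square root in (5) is necessary remains open.

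**Example 4: Several Items with General Linear Recourse.**

Let $s_t,x_t,d_t$ now be vectors indexed by items. The demand vectors are nonnegative, integrable, independent and identically distributed; their components may be dependent. Replace (2) by

$$s_t=s_{t-1}+x_t+Av_t-d_t,\qquad x_t\ge0,\quad v_t\ge0. \tag{18}$$

All shipments have lag $L$. Item $i$ has its own costs $c_i\ge0$, $h_i>0$ and $0<b_i\le\infty$. Recourse activity $j$ has a lag $l_j\le L$ and a unit cost $p_j>0$. It may represent transshipment, substitution, assembly or disposal. We assume that, for each item $i$, activity $i$ is the direct purchase of one unit of that item. Put

$$\kappa=\max_j\frac1{p_j}\sum_i p_i|A_{ij}|\ \ge1. \tag{19}$$

**Theorem 2:** In this model, suppose $400\kappa B\le L\le m$. For every policy starting from zero stock with finite cost $C$, there is a $B$-block policy, starting from some nonrandom stock vector for which no charge is made, whose cost is at most $\big(1+35\sqrt{\kappa B/L}\big)C$.

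**Proof:** Replace $B$ by $\kappa B$ in (6), so that $\kappa B/w\le2\delta$. Steps 1 and 2 are unchanged, except that the opening charge is omitted. Step 3 applies to each item, with $P$ replaced by $P_i=\sum_t\mathrm E|(Av^*_t)_i|$. Carry out Step 4 separately for each item, using direct purchase in (a). By (19), $\sum_ip_iP_i$ is at most $\kappa$ times the expected recourse cost. The sum of the bounds (17) is therefore again at most $5\delta C$. ∎

**Solution for Examples 1–3: A Finite Horizon.**

Suppose demand takes values in $\{0,\dots,D\}$, where $D\ge1$. Its probabilities and the finite cost coefficients are given as rational numbers.

**Theorem 3:** For such data in the model (2)–(3), and $0<\varepsilon\le1$, a policy starting from zero stock and costing at most $1+\varepsilon$ times the minimum can be computed deterministically in time $(mD)^{O(1/\varepsilon^2)}$ times a polynomial in the length of the data.

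The rates in Theorem 1 are real numbers, so we first round them without loss. Call an integer vector an *$M$-pattern* if its entries have the form

$$\lfloor\alpha+rj\rfloor-\lfloor\alpha+r(j-1)\rfloor,\qquad j=1,\dots,B, \tag{20}$$

with $0\le\alpha<1$ and $0\le r\le M$, where $M$ is a positive integer. In this rectangle, the pattern is constant on each face of the arrangement of the $O(MB^2)$ lines $\alpha+rj=\text{integer}$. So there are $O(M^2B^4)$ patterns, and they can be listed in time polynomial in $M$ and $B$. A short final block uses an initial segment of a pattern.

The next lemma is the familiar rounding by a common random shift from discrete convex analysis; see [8] and [15].

**Lemma 2:** Suppose demands are integers. A $B$-block policy with shipments at most $M$ can be replaced, without increase in cost, by an integer policy that ships an $M$-pattern in each block. Each shipment, purchase and stock is replaced by its floor or its ceiling.

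**Proof:** Put $Y_t=s_0+X_t$. With $U$ uniform on $[0,1)$ and independent of demand, set

$$Y_t'=\lfloor Y_t+U\rfloor,\qquad V_t'=-\lfloor U-V_t\rfloor. \tag{21}$$

For each $U$ this defines a policy with opening stock $Y_0'$, and its shipments have the form (20).

For any reals $y$ and $y'$, the difference $\lfloor y+U\rfloor-\lfloor y'+U\rfloor$ is the floor or ceiling of $y-y'$ and has mean $y-y'$. This applies to the opening stock, to each shipment and purchase, and to $Y_t'+V_t'$. Since $Z_t$ is an integer, it also applies to the stock.

Every term of (3) is linear between consecutive integers, and a nonnegative stock stays nonnegative. Thus the cost averaged over $U$ is unchanged, and some value of $U$ does at least as well. ∎

**Proof of Theorem 3:** The problem is a finite linear program, so it has an optimal policy. By Lemma 1 we may take $s_0=0$. We may also cap $X_t$ and $V_t$ at $mD$, because a cap that binds lowers the stock and leaves it nonnegative. Then $|s_t|\le2mD$.

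Choose

$$B=\max\big(1,\lfloor\varepsilon^2L/1225\rfloor\big),\qquad\text{so that}\qquad L/B\le2450/\varepsilon^2. \tag{22}$$

If $B=1$, the optimal policy is already a block policy. Otherwise Theorem 1 gives a block policy within the factor $1+\varepsilon$. In its construction $|\bar s_0|\le2\theta mD$, and total shipments and total purchases are each at most $\theta mD$. After Step 4, therefore, $|s_0|$ and every shipment and purchase are at most $M=4mD$.

By Lemma 2, it suffices to find the best integer policy that ships $M$-patterns and has $|s_0|\le M$ and $v_t\le M$. This is a finite dynamic program.

At epoch $\tau=1-L,\dots,m-l$, the known demands are $d_1,\dots,d_\tau$. If a block begins in period $\tau+L$, choose its pattern. If $t=\tau+l\ge1$, choose $v_t$. The state consists of the integer

$$y=s_0+\sum_{1\le u<t}(x_u+v_u)-\sum_{1\le u\le\tau}d_u$$

and the patterns already chosen for blocks meeting $[\tau+l,\tau+L]$. There are at most $L/B+2$ such blocks. When $t\ge1$, charge

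$$cx_t+pv_t+\mathrm Ef\Big(y+x_t+v_t-\sum_{u=\max(\tau,0)+1}^{t}d_u\Big). \tag{23}$$

By independence, this is the conditional expected cost of period $t$. It is computed by convolution. The next value of $y$ is $y+x_t+v_t-d_{\tau+1}$, with terms of nonpositive index read as zero.

We have $|y|=O(m^2D)$, and there are $(mD)^{O(1)}$ patterns. The numbers of states and actions are therefore $(mD)^{O(1/\varepsilon^2)}$. Backward induction solves this program exactly, using rational numbers of polynomial length. Choose the best $s_0$, including its charge $cs_0^+$, and apply Lemma 1. ∎

**Solution for Example 1: Long-Run Average Cost.**

The long-run average cost of a policy is the upper limit of its expected cost per period.

**Theorem 4:** For the lost-sales problem (1), with independent, identically distributed demands in $\{0,\dots,D\}$, rational data and $0<\varepsilon\le1$, a policy whose long-run average cost is at most $1+\varepsilon$ times the minimum can be computed deterministically in time $(LD)^{O(1/\varepsilon^2)}$ times a polynomial in the length of the data.

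**Proof:** We first need bounds that do not grow with the horizon; bounds of this kind are classical [5, 7]. Take an optimal $m$-period policy starting from zero stock, with $m\ge L$, and call its cost $C_m^*$. Postpone its shipments by the rule

$$x_t'=\min\Big(X_t-X_{t-1}',\ \ D,\ \ LD-s_{t-L}'-\sum_{u=t-L+1}^{t-1}x_u'\Big). \tag{24}$$

Here $s'$ and $v'$ follow (1), and terms of nonpositive index are zero. By induction the three entries are nonnegative. The rule respects the lag and gives $x_t'\le D$, $s_t'\le LD$ and $X_t'\le X_t$.

If the second or third entry attains the minimum, at least $D$ units are available in period $t$, so there is no shortage. Hence a shortage in period $u$ implies $X_u'=X_u$, and then $V_u'=Z_u-X_u\le V_u$. It follows that $V_t'\le V_t$ and $0\le s_t'\le s_t$ for all $t$. The new policy is therefore also optimal.

Choose $B$ by (22), and apply Theorem 1 if $B>1$. The averaged policy has shipments at most $\theta D$ and stocks in $[0,\theta LD]$. After Step 4, shipments are at most $2\theta D\le3D$, and stocks are at most $\theta(L+2B)D\le2LD$. Lemma 2 preserves these integer bounds. Replacing purchases by the actual shortages can only reduce stocks and costs. We obtain an integer policy of cost at most $(1+\varepsilon)C_m^*$ that ships $3D$-patterns and always satisfies

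$$\text{stock}+\text{committed shipments}\le2LD+3D(L+B)\le8LD. \tag{25}$$

Now form a finite Markov decision process. Its state at the end of period $\tau$ consists of $\tau\bmod B$, the stock, and the patterns not yet fully delivered. When period $\tau+L$ begins a block, the action is any $3D$-pattern that keeps the left side of (25) at most $8LD$. The zero pattern is always allowed. This process does not depend on $m$, and it has $(LD)^{O(1/\varepsilon^2)}$ states and actions.

We have shown that, for every $m\ge L$, its least $m$-period cost from some initial state is at most $(1+\varepsilon)C_m^*$.

We use the following standard facts [9, Chapter 9]. In a finite Markov decision process, the least $m$-period cost from a given state, divided by $m$, converges to the least long-run average cost from that state. A stationary policy attaining these averages can be found by linear programming, and hence in time polynomial in the size of the process [10].

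There are finitely many initial states. The best of them therefore has average cost at most

$$(1+\varepsilon)\liminf_{m\to\infty}C_m^*/m .$$

No policy for (1) has average cost below $\liminf C_m^*/m$. Finally, the best initial state can be set up before any demand is seen, by choosing the first patterns and adding the opening stock to the first shipment. ∎

The computed policy uses only the stock and the outstanding shipments, so it need not observe how much demand was lost.

These results have definite limits. The running times are polynomial in the values of the lag, horizon and largest demand, not in their numbers of digits, and the constant in the exponent is too large for direct use. The proof also needs a subsequence of the demands to have the same distribution as the whole sequence. It does not cover seasonal or serially dependent demand, or the general many-stage program of [2].
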